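# The price in stability of reporting multiple solutions in feature selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Reporting all equivalent feature sets has been proposed as a remedy for the instability of feature selection. We ask how stable such a report can be. Stability is measured by the worst-case probability that two independent samples produce the same output, and we write its best possible value as $1/L$. For $p$ categorical features we show that (a) $L=p+1$ for one solution, (b) $L=\Theta(p^{m-1})$ for up to $m$ solutions, with $m\ge2$ fixed, and (c) $L=\binom p{\lfloor p/2\rfloor}+1$ for all solutions. The lower bounds hold at every sample size, even under the local composition property. Linear Gaussian models behave very differently. Any fixed number of solutions has $L=\Theta(p)$, and all solutions with at most $k$ features have $L=(1+o(1))(kp-k^2/2)$, with no restriction on collinearity.

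**Keywords** Feature selection · Multiple solutions · Stability · List replicability

## 1 Introduction

When feature selection is used for knowledge discovery, its output is a finding that a second study should be able to reproduce. Often it cannot (Kalousis et al. 2007). Borboudakis and Tsamardinos (2021) identify one cause: if several feature sets are equivalent, a single-solution algorithm may choose a different one on each sample. They argue that stability should be assessed on the set of all solutions, where an ideal algorithm would be fully stable in the limit.

This is true for each fixed distribution. However, it is then also true of the algorithm that returns only the first solution in a fixed order. To distinguish the two, one needs guarantees that hold at a given sample size. We therefore ask: *what is the best stability that a correct algorithm can guarantee, and how does it depend on how many solutions are reported?*

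To our knowledge, this question has not been studied. The closest work concerns global stability and list replicability (Bun et al. 2020; Chase et al. 2023; Dixon et al. 2023). It provides our measure of stability and the topological argument behind our lower bounds; see Sect. 8 for a comparison.

Table 1 gives our answer. For example, with 20 categorical features and a small tolerance, the optimal probability of agreement is $1/21$ for one solution and $1/184757$ for all of them.

**Table 1** The reciprocal $L$ of the optimal stability (Theorems 1 and 2)

| Output | Categorical | Linear Gaussian |
|---|---|---|
| One solution | $p+1$ | $p+1$ |
| Up to $m$ solutions, fixed $m\ge2$ | $\Theta(p^{m-1})$ | $\Theta(p)$ |
| All solutions of size at most $k$ | $\binom p{\min(k,\lfloor p/2\rfloor)}+1$ | $(1+o(1))(kp-k^2/2)$ |
| All solutions | $\binom p{\lfloor p/2\rfloor}+1$ | $(1+o(1))\,p^2/2$ |

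In Sect. 3 we define the tasks and their stability. In Sect. 4 we give a template for stable algorithms and two instances of it, and in Sect. 5 a general lower bound. These are applied to categorical data in Sect. 6 and to linear models in Sect. 7.

## 2 Preliminaries

The features are $F=\{X_1,\dots,X_p\}$, with $p\ge2$, and the target is $T$. Minimal and maximal refer to inclusion. A family of sets is an **antichain** if no member contains another.

A **hitting set** of a family intersects each of its members. Let $\tau(j)$ be the largest number of minimal hitting sets of a family of at most $j$ subsets of $F$. Then $\tau(0)=1$ and

$$\lfloor p/j\rfloor^j\le\tau(j)\le p^j\qquad(j\ge1).\tag{1}$$

Disjoint sets give the lower bound. The upper bound holds because every minimal hitting set arises by choosing one element from each member.

### 2.1 Solutions

**Definition 1** (*Solution*) The **deficiency** of $S\subseteq F$ is the conditional mutual information $\delta(S)=I(T;F\setminus S\mid S)$, in nats. A solution is a minimal set with $\delta(S)=0$.

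Deficiency does not increase when features are added, and $\delta(F)=0$. Solutions are the Markov boundaries of Statnikov et al. (2013). Borboudakis and Tsamardinos (2021) phrase their definition in terms of minimum cardinality, a variant that we cover in Corollary 1.

### 2.2 Classes of distributions

The **categorical class** contains all distributions on fixed finite alphabets, each with at least two values. The **Gaussian class** contains all centered jointly Gaussian distributions with $\mathrm{Var}(T\mid F)>0$. The covariance of the features may be singular.

In both classes, for any $\eta,\beta>0$, there are a sample size $n$ and an estimator $\hat\delta$ such that every distribution satisfies

$$\Pr\big[\,|\hat\delta(S)-\delta(S)|<\eta\text{ for all }S\,\big]\ge1-\beta.\tag{2}$$

For categorical data the plug-in estimator works, because entropy is uniformly continuous. For Gaussian data, $\delta(S)=\frac12\ln(\mathrm{Var}(T\mid S)/\mathrm{Var}(T\mid F))$. The residual sum of squares of $S$, divided by $\mathrm{Var}(T\mid S)$, is $\chi^2$ with between $n-p$ and $n$ degrees of freedom. Substituting residual sums of squares for the variances therefore gives (2).

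## 3 Stability in the presence of multiple solutions

No finite sample distinguishes zero deficiency from arbitrarily small deficiency. We fix a tolerance $\varepsilon>0$ and let the algorithm decide the intermediate cases in any consistent way.

**Definition 2** (*Resolution*) A resolution is a family $\mathcal V$ of feature sets, closed under supersets, with $\{S:\delta(S)=0\}\subseteq\mathcal V\subseteq\{S:\delta(S)<\varepsilon\}$.

**Definition 3** (*Tasks*) An output is an unordered family of feature sets.

- It is **valid** for $\mathrm{UpTo}(m)$ if, for some resolution $\mathcal V$, it consists of $m$ minimal members of $\mathcal V$, or of all of them if there are fewer than $m$.
- It is **valid** for $\mathrm{All}(k)$ if, for some resolution $\mathcal V$, it consists of all minimal members of $\mathcal V$ of size at most $k$.

Here $m\ge1$ and $1\le k\le p$. Thus $\mathrm{UpTo}(1)$ is the single feature selection problem and $\mathrm{All}(p)$ is the multiple one.

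**Definition 4** (*Instability number*) An algorithm maps a fixed number of independent observations to an output, possibly at random. It is **$\beta$-correct** if, for every distribution in the class, its output is valid with probability at least $1-\beta$. Its **stability** is the infimum, over the class, of the probability that two independent runs agree. The instability number $L$ of a task is given by

$$1/L=\lim_{\beta\to0}\ \sup\{\text{stability of a }\beta\text{-correct algorithm}\}.$$

The supremum ranges over all sample sizes. If the output lies with probability at least $1-\beta$ among $\ell$ possibilities, which may depend on the distribution, then the stability is at least $(1-\beta)^2/\ell$ by Cauchy–Schwarz. All our upper bounds on $L$ are obtained in this way.

## 4 A general template for stable selection

### 4.1 Separated thresholds

A **procedure** is a finite binary decision tree with outputs at its leaves. Node $v$ tests a set $S_v\ne F$, which **passes** if $\hat\delta(S_v)\le t_v$ and **fails** otherwise. The set $F$ always passes without a test. The thresholds are **separated** if

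- they lie in $(0,\varepsilon/2)$,
- those of any two nodes differ by a factor of at least 4, and
- $t_u<t_v$ whenever $|S_u|<|S_v|$.

Fix a distribution. Node $v$ is **forced to pass** if $\delta(S_v)\le t_v/2$, **forced to fail** if $\delta(S_v)\ge2t_v$, and **free** otherwise. A path from the root to a leaf is **feasible** if it obeys its forced nodes. A set is **critical** if it is tested at a free node of some feasible path.

**Lemma 1** *With separated thresholds, the following hold.*

*(a) A set that fails on a feasible path has $\delta>0$. A set that passes on one has $\delta<\varepsilon$, and its proper supersets are forced to pass wherever they are tested.*

*(b) Given outcomes on one feasible path, no two for the same set, some resolution contains the sets that passed and none of those that failed.*

*(c) The critical sets form an antichain. If there are $N$ of them, there are $N+1$ feasible paths.*

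*(d) If, for every distribution, all feasible paths give valid outputs and at most $N$ sets are critical, then $L\le N+1$.*

**Proof** (a) Failing at $v$ implies $\delta(S_v)>t_v/2$, and passing implies $\delta(S_v)<2t_v$. In the latter case, if $S_u\supsetneq S_v$, then $\delta(S_u)<2t_v\le t_u/2$.

(b) Take all sets that have zero deficiency or contain one of the sets that passed, and apply (a).

(c) A critical set passes on some feasible path, so by (a) none of its proper supersets is critical. The feasible paths form a tree that forks exactly at its free nodes. The intervals $(t_v/2,2t_v)$ are disjoint, so each critical set accounts for exactly one fork.

(d) Apply (2) with $\eta=\min_vt_v/2$. With probability at least $1-\beta$, the procedure follows a feasible path. ∎

It remains to design procedures with few critical sets.

### 4.2 The scan algorithm

> **Algorithm 1** Scan
>
> **Input:** Size limit $k$, solution limit $m$
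> 1. $\mathcal M\leftarrow\emptyset$
> 2. **for** each $S$ with $|S|\le k$, in increasing order of $\sum_{X_i\in S}2^i$:
>    - **if** $S$ contains no member of $\mathcal M$, test it, and add it to $\mathcal M$ if it passes
>    - **if** $|\mathcal M|=m$, leave the loop
> 3. **return** $\mathcal M$

Subsets precede their supersets. By Lemma 1(b), every feasible output is therefore valid for $\mathrm{All}(k)$ when $m=\infty$, and for $\mathrm{UpTo}(m)$ when $k=p$.

**Lemma 2** *With $k=p$, Algorithm 1 has at most $p\,\tau(m-1)+m-1$ critical sets.*

**Proof** Choose a feasible path that gets furthest in the order, and let $Z$ be the last set it reaches. No critical set comes after $Z$. Let $\mathcal M$ be the list just before $Z$ is processed, so $|\mathcal M|\le m-1$.

The sets before $Z$ split into $|Z|$ blocks. For $X_i\in Z$, the block $\mathcal Q_i$ consists of the sets that omit $X_i$ and agree with $Z$ on $X_{i+1},\dots,X_p$.

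Let $S\in\mathcal Q_i\setminus\mathcal M$ be critical. By Lemma 1(a), it contains no member of $\mathcal M$. Also by Lemma 1(a), each proper superset of $S$ in $\mathcal Q_i$ is either skipped or listed on the chosen path, and so contains a member of $\mathcal M$. Hence $S$ is maximal among the sets of $\mathcal Q_i$ that contain no member of $\mathcal M$.

Consider the members of $\mathcal M$ contained in the largest set of $\mathcal Q_i$, and intersect them with $\{X_1,\dots,X_{i-1}\}$. We have shown that $\{X_1,\dots,X_{i-1}\}\setminus S$ is a minimal hitting set of this family. Each block thus contributes at most $\tau(m-1)$ critical sets outside $\mathcal M$. Finally, $Z$ can be critical only if $Z\ne F$, in which case there are at most $p-1$ blocks. ∎

### 4.3 Search with a reserve

For fixed $m\ge2$, Lemma 2 loses a factor of order $p$. To remove it, we start from the dualize-and-advance method (Gunopulos et al. 2003), which resembles TIE* (Statnikov et al. 2013). We add a reserve of sets that failed only narrowly.

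> **Algorithm 2** Search with a reserve
>
> **Input:** Solution limit $m\ge2$
> 1. $\mathcal M\leftarrow\emptyset$, $\mathcal R\leftarrow\emptyset$
> 2. **while** $|\mathcal M|<m$:
>    - *Search.* Test $F\setminus E$ for the minimal hitting sets $E$ of $\mathcal M$, until one passes. If none does, **return** $\mathcal M$.
>    - *Shrink.* Try to delete each feature of that set in turn, keeping a deletion if the smaller set passes. Add the result to $\mathcal M$.
> 3. **return** $\mathcal M$
>
> The tests above are **main** tests. Their outcomes are stored, so no set receives two of them. A set that fails its main test immediately receives a **second** test, and joins $\mathcal R$ if it passes. As soon as $|\mathcal R|=m$, **return** $\mathcal R$.

We use separated thresholds in which, for each set size, all second thresholds exceed all main thresholds.

**Lemma 3** *All feasible outputs of Algorithm 2 are valid for $\mathrm{UpTo}(m)$. Apart from at most $4^mmp$ exceptions, every critical set omits at most $m-1$ features.*

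**Proof** Suppose $\mathcal M$ is returned. Take a resolution $\mathcal V$ that agrees with the main tests. Each Shrink step produces a new minimal member of $\mathcal V$. Any minimal member not yet listed lies in $F\setminus E$ for some minimal hitting set $E$ of $\mathcal M$. So Search fails only if the list is complete.

Suppose $\mathcal R$ is returned. Each of its members has both failed and passed a test. By Lemma 1(a), they form an antichain and have deficiencies in $(0,\varepsilon)$. They are therefore minimal in the resolution generated by $\mathcal R$ and the sets of zero deficiency.

For the count, call a set *unsettled* if it passes a main test on some feasible path and fails a main test on some feasible path. By the choice of thresholds, an unsettled set is forced to pass every second test. Hence at most $m$ unsettled sets fail their main test on any feasible path.

By Lemma 1(a), no proper subset of an unsettled set passes on a feasible path. An unsettled set that passes its main test is thus the last set to do so in that iteration. This also happens at most $m$ times on a path.

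The sequences of main outcomes on feasible paths therefore form a tree that forks at most $2m$ times along any branch. It has at most $4^m$ branches, and each determines at most $mp$ sets tested in Shrink steps. All other tested sets have the form $F\setminus E$ with $|E|\le|\mathcal M|\le m-1$. ∎

## 5 A general lower bound

Fix an ordered family $\mathcal A$ of $N\ge1$ feature sets. The **label** of an output is the first $A\in\mathcal A$ that contains one of the returned sets, or 0 if there is none. A valid output can have label $A$ only if $\delta(A)<\varepsilon$.

The next lemma is a version of the arguments of Chase et al. (2023) and Dixon et al. (2023).

**Lemma 4** *Let $P_y$, for $y\in[0,1]^{\mathcal A}$, be distributions in the class that depend continuously on $y$ in total variation. Suppose that an algorithm produces*

*(i) label $A$ with probability at most $\gamma$ whenever $y_A=1$, and*

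*(ii) label 0 with probability at most $\gamma$ whenever some $y_A=0$.*

*Then its stability $\sigma$ is at most $\max\{\gamma,1/(N+1)\}$.*

**Proof** Assume $\sigma>\gamma$, and let $q_j(y)$ be the probability of label $j$. Equal outputs have equal labels, so $\sigma\le\sum_jq_j^2\le\max_jq_j$ for every $y$.

Map the probability simplex with coordinates $z_0$ and $(z_A)$ to the cube by $y_A=\max\{0,1-Nz_A\}$. The $N+1$ closed sets $C_j=\{z:q_j\ge\sigma\}$ cover the simplex. If $z_A=0$, then $y_A=1$. If $z_0=0$, then some $y_A=0$. Hence $C_j$ misses the facet $z_j=0$.

By the lemma of Knaster et al. (1929), a closed cover with this property has a common point. At that point, $1=\sum_jq_j\ge(N+1)\sigma$. ∎

To check condition (ii), we use the following.

**Lemma 5** *Suppose $\delta(A)=0$ for some $A\in\mathcal A$. No valid output has label 0 in any of these cases:*

*(a) The task is $\mathrm{All}(k)$, and all members of $\mathcal A$ have size at most $k$.*

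*(b) The task is $\mathrm{UpTo}(m)$, and $\mathcal A$ consists of all sets of size $p-1$.*

*(c) The task is $\mathrm{UpTo}(m)$, and $\mathcal A$ consists of the maximal sets outside a family $\mathcal U$. Here $\mathcal U$ is closed under supersets, has fewer than $m$ minimal members, and contains only sets of zero deficiency.*

**Proof** Every resolution $\mathcal V$ contains $A$. In (a), some subset of $A$ is returned. In (b), $F$ is not minimal in $\mathcal V$, so a proper subset of $F$ is returned.

In (c), label 0 means that all returned sets lie in $\mathcal U$. They are minimal in $\mathcal V\supseteq\mathcal U$, hence minimal in $\mathcal U$, so there are fewer than $m$ of them. They must then be all the minimal members of $\mathcal V$. This gives $\mathcal V=\mathcal U$, contradicting $A\in\mathcal V$. ∎

## 6 Categorical data

### 6.1 A family of hard distributions

Let $\mathcal U$ be closed under supersets, with $F\in\mathcal U$ and $\emptyset\notin\mathcal U$. Let $\mathcal A$ consist of the maximal sets outside $\mathcal U$. Given $y\in[0,1]^{\mathcal A}$, put $y_S=1$ for all other $S\notin\mathcal U$.

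Under $P_y$, the features equal the indicator vector of $S$ with probability $2^{-p}y_S$, for each $S\notin\mathcal U$. They all equal 1 with the remaining probability $\pi\ge2^{-p}$. The target is their conjunction.

A set $Z$ determines $T$ unless all its features equal 1. That event carries mass $\pi$ with $T=1$, and mass $w=2^{-p}\sum_{S\supseteq Z,\,S\notin\mathcal U}y_S$ with $T=0$. By concavity of the binary entropy,

$$\delta(Z)=0\ \text{ if }w=0,\qquad\delta(Z)\ge2\ln2\cdot\min(\pi,w).$$

Thus $\delta$ vanishes on $\mathcal U$ and at each $A\in\mathcal A$ with $y_A=0$. Moreover, $\delta(S)>2^{-p}$ whenever $y_S=1$.

These distributions satisfy **local composition**: $T\perp W\mid Z$ and $T\perp W'\mid Z$ imply $T\perp W\cup W'\mid Z$. Indeed, if $w=0$, then $Z$ determines $T$. Otherwise $Z\notin\mathcal U$ and $y_Z>0$. Given that the features of $Z$ equal 1, any other feature can then be 0, which forces $T=0$, while $T=1$ is also possible. So every feature outside $Z$ is dependent on $T$ given $Z$, and the implication is trivial. The lower bounds below thus hold under the usual assumption for the correctness of forward–backward selection.

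### 6.2 Optimal stability

**Theorem 1** *In the categorical class with $0<\varepsilon\le2^{-p}$:*

*(a) $L(\mathrm{All}(k))=\binom pj+1$, where $j=\min(k,\lfloor p/2\rfloor)$.*

*(b) For every $m$,*
$$\max\{p,\tau(m-1)\}+1\le L(\mathrm{UpTo}(m))\le p\,\tau(m-1)+m.$$
*In particular, $L(\mathrm{UpTo}(1))=p+1$.*

*(c) For fixed $m\ge2$, $L(\mathrm{UpTo}(m))=\Theta(p^{m-1})$.*

**Proof** Every antichain satisfies $\sum_S\binom p{|S|}^{-1}\le1$ (Lubell 1966). So Algorithm 1 has at most $\binom pj$ critical sets, which gives the upper bound in (a). Lemma 2 gives the one in (b). Lemma 3 gives $L(\mathrm{UpTo}(m))\le p^{m-1}+4^mmp+1$.

For the lower bounds, apply Lemma 4 to $P_y$ with $\gamma=\beta$, and let $\beta\to0$. Condition (i) holds because $y_A=1$ implies $\delta(A)>\varepsilon$. Condition (ii) follows from the three cases of Lemma 5, with the following choices.

- For (a), let $\mathcal U$ consist of the sets of size greater than $j$.
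- For the bound $p+1$, let $\mathcal U=\{F\}$.
- For $m\ge2$, let $\mathcal U$ be generated by a family attaining $\tau(m-1)$. Then $\mathcal A$ consists of the complements of its minimal hitting sets.

The lower bound in (c) follows from (b) and (1). ∎

The upper bounds hold for every $\varepsilon$. So do the lower bounds if the alphabets are large enough, by a variant of the secret sharing scheme of Ito et al. (1989). Take independent symbols $R_S$, $S\notin\mathcal U$. Each is uniform on at least $e^\varepsilon$ letters with probability $y_S$, and equals a fixed letter otherwise. Let $T$ consist of all the symbols, and let $X_i$ consist of those with $X_i\notin S$. Then $\delta(Z)=\sum_{S\supseteq Z,\,S\notin\mathcal U}H(R_S)$, and the same proof applies.

### 6.3 Minimum cardinality and partial agreement

**Corollary 1** *In the setting of Theorem 1, returning one minimum-cardinality member of a resolution has $L=\binom p{\lfloor p/2\rfloor}+1$. So does returning all of them.*

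**Proof** Both outputs can be computed from an output for $\mathrm{All}(p)$. Conversely, let $\mathcal A$ consist of the sets of size $\lfloor p/2\rfloor$. If one of them has zero deficiency, a valid output contains a set of at most that size, so its label is not 0. Lemma 4 applies as before. ∎

For lists of all solutions, the disagreement between two runs can also be large.

**Corollary 2** *In the setting of Theorem 1(a), let an algorithm be $\beta$-correct with $\beta\le1/2$. For some $P_y$, it returns each set of size $j$ with probability exactly $1/2$. Two runs then disagree on half of these sets on average.*

**Proof** Use the same $P_y$. Every smaller set has deficiency above $\varepsilon$. A valid output therefore includes $A$ if $y_A=0$, and excludes it if $y_A=1$. So the continuous function $\Pr_y[A\text{ is returned}]-1/2$ is nonnegative on the face $y_A=0$ and nonpositive on the face $y_A=1$. By the Poincaré–Miranda theorem (Kulpa 1997), functions with these signs have a common zero. ∎

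## 7 Linear Gaussian models

After rescaling, $T=\mu+\xi$, where $\mu=\sum_ib_iX_i$ and $\xi$ is independent standard normal noise. We regard random variables as vectors, with covariance as the inner product. If $d(S)$ is the distance from $\mu$ to the span of $S$, then

$$\delta(S)=\tfrac12\ln\big(1+d(S)^2\big).$$

### 7.1 Few sets can be critical

The deficiencies of pairs already depend on order $p^2$ covariances. Our thresholds, however, involve deficiencies only up to constant factors. At that precision far fewer parameters matter.

**Lemma 6** *Given $N$ subspaces of dimension at most $r$ in a Euclidean space, there is a linear map $G$ to $\mathbb R^r$ with $\|x\|/K\le\|Gx\|\le K\|x\|$ on each of them. The constant $K$ depends only on $N$ and $r$.*

**Proof** Let $G$ have independent standard normal entries. Its restriction to a subspace of dimension $j\le r$ is a standard normal $r\times j$ matrix, whose singular values are almost surely positive. Choose $K$ so that each subspace fails with probability less than $1/N$. ∎

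We now choose $t_v=\theta^{w_v}$, where the $w_v>0$ are linearly independent over the rationals. They can be chosen to give any required order of the thresholds, which are separated for small $\theta>0$. The dominant-monomial argument below goes back to Bergman (1971).

**Lemma 7** *Fix a procedure, $1\le k\le p$ and $r\ge1$. For small enough $\theta$, every Gaussian distribution has*

*(a) at most $kp-\binom k2+1$ critical sets of size at most $k$, and*

*(b) at most $(r+1)p$ critical sets that omit at most $r$ features.*

**Proof** Let $D$ be the claimed bound. Suppose that $D+1$ such sets $S_0,\dots,S_D$ are free at nodes with exponents $w_0,\dots,w_D$. Once all thresholds are below $1/4$, this implies

$$\theta^{w_j}<d(S_j)^2<8\theta^{w_j}\qquad(0\le j\le D).\tag{3}$$

We may assume that the features are linearly independent. Otherwise, add independent noise of variance $s$ to each feature and keep the coefficients $b$. The squared distance becomes the minimum of $\|\sum_i(b_i-c_i)X_i\|^2+s\|b-c\|^2$ over $c$ supported on $S$. This tends to $d(S)^2$ as $s\to0$, so (3) is preserved for small $s$.

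*Case (a).* Apply Lemma 6 to the spans of $S\cup\{\mu\}$ with $|S|\le k$, mapping them to $\mathbb R^{k+1}$. Let $f_S$ be the squared distance from $G\mu$ to the span of $GS$. It is within a factor $K^2$ of $d(S)^2$. It is also a ratio of Gram determinants of the projected vectors, with nonzero denominator.

As a function of $p+1$ vectors in $\mathbb R^{k+1}$, $f_S$ is unchanged by orthogonal maps and by rescaling a feature. On a dense set of configurations, Gram–Schmidt and rescaling bring the vectors to the form

$$a\,e_0,\qquad e_0+\sum_{l=1}^{\min(i,k)}c_{il}e_l\quad(1\le i\le p).$$

This form has $1+\sum_i\min(i,k)=D$ parameters. Any $D+1$ rational functions of $D$ variables are algebraically dependent. Hence

$$\Phi(f_{S_0},\dots,f_{S_D})=0\tag{4}$$

for a nonzero polynomial $\Phi$ that does not depend on the distribution or on $\theta$. By continuity, (4) holds wherever the denominators are nonzero.

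*Case (b).* Let $u_1,\dots,u_p$ be the basis dual to the features. Within their span, the orthogonal complement of $F\setminus E$ is spanned by the $u_i$ with $X_i\in E$. Since $\langle\mu,u_i\rangle=b_i$,

$$d(F\setminus E)=\max_{c\ne0}\frac{\big|\sum_{X_i\in E}c_ib_i\big|}{\big\|\sum_{X_i\in E}c_iu_i\big\|}.$$

Apply Lemma 6 to these complements for $|E|\le r$. Replacing $u_i$ by $Gu_i\in\mathbb R^r$ changes the square of this expression by a factor of at most $K^2$. It becomes $f_{F\setminus E}=b_E^\top\Gamma_E^{-1}b_E$, where $\Gamma_E$ is the invertible Gram matrix of the projected vectors. These are rational functions of $(r+1)p=D$ numbers, so a relation (4) holds again.

*Both cases.* By (3), the term of (4) with exponent vector $\alpha$ has absolute value within a constant factor of $\theta^{\alpha\cdot w}$. The constants depend on neither the distribution nor $\theta$. The numbers $\alpha\cdot w$ are distinct by rational independence. For small $\theta$, one term therefore exceeds all the others combined, contradicting (4). There are finitely many choices of nodes, so one $\theta$ works for all. ∎

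### 7.2 Hard configurations

Call a family $\mathcal A$ **adjustable** if the following exists for every $\lambda>0$: a configuration $(\mu,X_1,\dots,X_p)$ in $\mathbb R^p$, continuous in $y\in[0,1]^{\mathcal A}$, in which the features form a basis and

$$d(A)\le\lambda\ \text{ if }y_A=0,\qquad d(A)\ge1\ \text{ if }y_A=1.$$

**Lemma 8** *If $\mathcal A$ is adjustable and its members have size at most $k$, then $L(\mathrm{All}(k))\ge|\mathcal A|+1$.*

**Proof** Take a $\beta$-correct algorithm with sample size $n$. Let $\kappa=e^{2\varepsilon}-1$, and let $P_y$ have target $\sqrt\kappa\,\mu+\xi$. These Gaussians are nonsingular, hence continuous in total variation. If $y_A=1$, then $\delta(A)\ge\varepsilon$.

If $y_A=0$, replace $\mu$ by its projection on the span of $A$. The new distribution has $\delta(A)=0$, so label 0 has probability at most $\beta$ under it, by Lemma 5(a). The Kullback–Leibler divergence between the two samples is at most $n\kappa\lambda^2/2$. For small $\lambda$, Pinsker's inequality bounds their total variation distance by $\beta$. Apply Lemma 4 with $\gamma=2\beta$. ∎

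**Lemma 9** *Among the sets of size at most $k$, there are adjustable families with (a) $k(p-k)$ members, and (b) at least $kp-k^2/2-O(p\log p)$ members.*

**Proof** (a) Assume $k<p$. Take an orthonormal basis $e_0,\dots,e_k,g_{k+2},\dots,g_p$, and put $g_{k+1}=0$. Let

$$\mu=2e_0,\qquad X_i=e_i\ \ (i\le k),\qquad X_j=e_0+\sum_{i=1}^ky_{ij}e_i+\tfrac\lambda2g_j\ \ (j>k).$$

The features form a basis. Let $A_{ij}$ be $\{X_1,\dots,X_k\}$ with $X_i$ replaced by $X_j$. Then $d(A_{ij})^2=4\nu/(1+\nu)$, where $\nu=y_{ij}^2+\lambda^2\|g_j\|^2/4$. This gives both required inequalities.

(b) We first adjust sets of different sizes at different scales, and then equalize the scales. Put $J=\lceil\log_2p\rceil$, $q=p-2J$ and $h=k-2J-1$, so that $h<q$. If $h<1$, the claim is trivial.

*Different scales.* Fix $0<\rho\le1/10$. For $1\le l<i\le q$, let $r_{li}=\rho+(1-\rho)y_{li}$, fixing $y_{li}=1$ when $l>h$. In $\mathbb R^q$, set

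$$\mu=\sum_{j=1}^q\rho^je_j,\qquad X_i=\sum_{j=1}^i\Big(\prod_{l<j}r_{li}\Big)e_j.$$

The features form a triangular basis. Let $S_{li}=\{X_1,\dots,X_{l-1},X_i\}$ for $l\le h$ and $l<i\le q$.

Project out $X_1,\dots,X_{l-1}$, that is, $e_1,\dots,e_{l-1}$. The remainder of $\mu$ is within $2\rho^{l+1}$ of $\rho^le_l$. The remainder of $X_i$ makes an angle $\varphi$ with $e_l$, where $r_{li}\le\tan\varphi\le\sqrt q\,r_{li}$. So $\rho^{-l}d(S_{li})$ is within $2\rho$ of $\sin\varphi$, and

$$\rho^{-l}d(S_{li})\le(\sqrt q+2)\rho\ \text{ if }y_{li}=0,\qquad\rho^{-l}d(S_{li})\ge\tfrac12\ \text{ if }y_{li}=1.\tag{5}$$

*Equalizing the scales.* Given $c>0$, add two new orthonormal directions $e,g$ and two features

$$Y_0=\Lambda e+\mu,\qquad Y_1=\Lambda e+c\mu+g/\Lambda.$$

Take $\Lambda e$ as the new target vector. The features still form a basis. For a set $S$ of old features, the new distance for $S\cup\{Y_a\}$ is $\Lambda\nu_a/\sqrt{\Lambda^2+\nu_a^2}$, where $\nu_0=d(S)$ and $\nu_1^2=c^2d(S)^2+\Lambda^{-2}$. As $\Lambda\to\infty$, the two distances tend to $d(S)$ and $c\,d(S)$, uniformly in $y$.

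Perform this step $J$ times, with $c=\rho^{-2^j}$ for $j=0,\dots,J-1$. There are now $p$ features. Form $A_{li}$ by adding to $S_{li}$ one feature from each pair, according to the binary digits of $l$. Its size is $l+J\le k$.

If each $\Lambda$ is large enough, the final distance for $A_{li}$ is uniformly within $\rho$ of the original $\rho^{-l}d(S_{li})$. Multiply the final target vector by 3 and take $\rho$ small. By (5), the family is adjustable. It has $\sum_{l=1}^h(q-l)=kp-k^2/2-O(p\log p)$ members. ∎

### 7.3 Optimal stability

**Theorem 2** *In the Gaussian class, for every $\varepsilon>0$:*

*(a) $L(\mathrm{UpTo}(1))=p+1$, and $p+1\le L(\mathrm{UpTo}(m))\le(4^m+1)mp+1$ for every $m$.*

*(b) For $1\le k\le p$,*

$$\max\Big\{k(p-k)+1,\ kp-\frac{k^2}2-O(p\log p)\Big\}\le L(\mathrm{All}(k))\le kp-\binom k2+2.$$

*In particular, $L(\mathrm{All}(k))=(1+o(1))(kp-k^2/2)$ as $p\to\infty$, uniformly in $k$.*

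**Proof** (a) For $m=1$, the upper bound follows from Lemma 2. For $m\ge2$, combine Lemma 3 with Lemma 7(b) for $r=m-1$.

For the lower bound, take independent standard normal features and $T=\sqrt{e^{2\varepsilon}-1}\,\sum_iy_iX_i+\xi$. Then $\delta(F\setminus\{X_i\})$ equals 0 at $y_i=0$ and $\varepsilon$ at $y_i=1$. Apply Lemmas 4 and 5(b).

(b) The upper bound follows from Lemma 7(a) applied to Algorithm 1. The lower bounds follow from Lemmas 8 and 9. For the asymptotic statement, use the first lower bound when $k\le\sqrt p$ and the second otherwise. ∎

## 8 Related methods and practical considerations

### 8.1 Relation to earlier results

Dixon et al. (2023) show that estimating the biases of $d$ coins requires $d+1$ possible outputs, and that $d+1$ suffice for any $d$ nonadaptive statistical queries. Our lower bound $p+1$ is essentially their coin bound, and our staggered thresholds are related to the partitions they use for rounding.

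Applied to the deficiencies, their rounding gives $L\le2^p$, whether one solution is reported or all. It does not exploit monotonicity, adaptive search, or the algebraic relations of Lemma 7. These are what give the values in Table 1.

Two recent works treat the stability of selection from other angles. The preprint *Reproducibility in feature selection* (2026) bounds the stability of a single selected set under error and power requirements. Adrian et al. (2025) return a collection of models that, with high probability, still overlaps the original collection after one observation is deleted. Their guarantee concerns overlap, so it is compatible with our bounds on reproducing a complete list.

### 8.2 Practical considerations

Algorithms 1 and 2 establish what is attainable, but their thresholds need extremely large samples. For one solution, a simple alternative is optimal. Put $\eta=\varepsilon/(2p+2)$, and run one Shrink step from $F$, using the threshold $2(j+1)\eta$ for sets of size $j$.

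On the event in (2), passing implies $\delta<\varepsilon$ and failing implies $\delta>0$, so the output is valid. A test can go either way only if its deficiency is at distance less than $\eta$ from its threshold. If such a test passes, all later tests fail. Hence at most $p+1$ outputs are possible, using $p$ tests.

The lower bounds also affect how algorithms should be evaluated. Large differences between the solution lists of two studies do not by themselves indicate a poor algorithm. By Corollary 2, every correct algorithm produces them on some categorical distribution.

## 9 Conclusion

We determined how the optimal stability of feature selection depends on what is reported. For categorical data, listing all solutions is exponentially less stable than returning one, and for fixed list lengths each solution beyond the second costs a factor of order $p$. For linear Gaussian models, a fixed number of solutions costs only a constant factor, and the complete list costs a factor asymptotic to $p/2$.

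These results concern the worst case over distributions and place no limit on the sample size. We have not determined how many observations are needed to attain the bounds. The dependence on $m$ in linear models, when $m$ grows with $p$, also remains open.
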